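# An oracle inequality for BEAR posteriors, with adaptation to memory and kmer diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amin, Weinstein and Marks proved that the posterior of the Bayesian embedded autoregressive (BEAR) model concentrates when sequence lengths are subexponential and the prior is truncated and tuned to the data-generating distribution. We replace their theorem by a finite-sample inequality that assumes nothing about this distribution. Suppose the Dirichlet weights are bounded above and below, and the lag prior satisfies $\sum_L\pi(L)^\beta<\infty$ for some $\beta<1$. Then the squared Hellinger risk of the ordinary posterior, given $N$ sequences, is at most $C(1+R_N)/N$, where $R_N$ is the coding redundancy of the model.

Suppose also that $\pi$ decays at most geometrically. If the mean length is at most $\ell$, memory decays like $e^{-sL}$, and $O(g^L)$ kmers of length $L$ account for nearly all occurrences, the risk is $O\big(\ell\,(\log(N\ell)/N\ell)^{s/(s+\log g)}\big)$. The prior need not know $\ell$, $s$ or $g$. For integer $g$ this rate is minimax up to the logarithm, and for fixed $\ell$ the posterior does incur the logarithm. We also treat empirical Bayes over a finite range of lags and a Lipschitz family of bounded weights.

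## 1 Introduction

The BEAR model [1] describes a distribution over finite sequences from an alphabet of $B$ letters. A lag $L$ is drawn from a prior $\pi$, and each length-$L$ context $k$ receives an independent Dirichlet vector of transition probabilities. The Dirichlet weights have the form $\alpha_{k,b}=f_{k,b}(\theta)/h$, where $f$ is an embedded autoregressive model. We study how quickly the posterior approaches the distribution $p^*$ of $N$ independent sequences.

The main result of Amin, Weinstein and Marks [1, Theorem 35] gives a polynomial rate, with three limitations.

- The prior must be tuned to how well Markov models approximate $p^*$.
- The weight of lag $L$ must be doubly exponentially small, even if $p^*$ uses few of the $B^L$ possible kmers.
- Lengths must satisfy $\mathbb Ee^{t|X|}<\infty$. The approximation bound proved there yields a squared Hellinger exponent below $t/(t+2\log(B+1))$, which is close to zero for geometric lengths with a large mean.

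Our main result, Theorem 8, bounds the posterior risk by the redundancy. For bounded Dirichlet weights and $\sum_L\pi(L)^\beta<\infty$, it gives, for every $p^*$ and every $N$,

$$
\mathbb E\int H^2(p^*,p)\,\Pi(dp\mid\mathbf X)\le C\inf_L\Big\{\mathrm{KL}(p^*\|\mathcal M_L)+\frac{\sum_k\log(1+N\,\mathbb E\#k)+\log\frac1{\pi(L)}}N\Big\}. \tag{1}
$$

Here $\mathcal M_L$ is the set of lag-$L$ Markov models, $\#k$ counts the occurrences of context $k$ in a sequence, and $C$ does not depend on $p^*$. Kmers that never occur cost nothing. This establishes the adaptation to support size anticipated in [1, Remark 5]. Theorem 8 also covers the prior of [1] itself, for which it improves the exponent except at one endpoint of the allowed tuning range.

Redundancy is known to control the risk of time-averaged predictive distributions [2], and Han, Jiang and Wu [3] develop this principle for processes with infinite memory. Prior mass alone also controls *tempered* posteriors [4, 5]. For the ordinary posterior no such statement holds in general [4], and the usual remedy is an entropy or sieve condition [6]. That condition is the source of the doubly exponential penalty in [1].

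There are also frequentist results on related problems. Oracle inequalities for context trees [7] and redundancy bounds under decaying memory [8] concern a single long trajectory. Hellinger bounds for autoregressive models fitted to independent sequences [9, 10] depend on the size or dimension of the model class.

Our proof avoids sieves by using the bounded out-degree of the de Bruijn graph. At each lag we identify a set of well-visited contexts. If the set is small, few sequences ever leave it, and the model is effectively low dimensional. If it is large, the marginal likelihood pays a constant factor for each member, and the lag is suppressed. Both cases give an exponential bound that does not involve the lag.

Section 2 develops the tools, Section 3 proves this dichotomy, and Section 4 combines the lags. Section 5 gives rates and lower bounds. Section 6 treats empirical Bayes and shows why the spread of the prior matters.

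### 1.1 Notation

Let $\mathcal B$ be an alphabet of $B\ge2$ letters, let $\tilde{\mathcal B}=\mathcal B\cup\{\mathsf{stop}\}$, and put $d=B+1$. Let $S$ be the set of finite strings of letters followed by $\mathsf{stop}$. The length $|X|$ includes the stop symbol.

At lag $L\ge1$, the context $k_i$ of the $i$-th symbol $b_i$ of $X$ consists of the preceding $L$ symbols, padded on the left with $\emptyset$. The set $\mathcal B_L^o$ of contexts has at most $2B^L$ elements. An array $v=(v_k)$ of probability vectors on $\tilde{\mathcal B}$ defines $p_v(X)=\prod_{i\le|X|}v_{k_i,b_i}$. Those $p_v$ with total mass one on $S$ form $\mathcal M_L$, and priors at lag $L$ are always carried by $\mathcal M_L$. We write $\mathrm{KL}(p^*\|\mathcal M_L)=\inf_{p\in\mathcal M_L}\mathrm{KL}(p^*\|p)$ and $\#k=|\{i\le|X|:k_i=k\}|$.

The data $\mathbf X=(X_1,\dots,X_N)$ and a generic sequence $X$ are independent draws from $p^*$. Let $w_i$ be the conditional law of $b_i$ given *all* earlier symbols, under $p^*$. We use $H^2(p,q)=\frac12\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$ and the elementary bound

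$$
\tfrac12(\sqrt x-\sqrt y)^2\ge\tfrac18(x-y)^2,\qquad x,y\in[0,1]. \tag{2}
$$

Write $p(\mathbf X)=\prod_np(X_n)$. A prior $\Pi$ has marginal likelihood $m(\mathbf X)=\int p(\mathbf X)\,\Pi(dp)$. Its redundancy and risk are

$$
R_N(\Pi)=\mathbb E\log\frac{p^*(\mathbf X)}{m(\mathbf X)},\qquad
\mathrm{Risk}_N(\Pi)=\mathbb E\int H^2(p^*,p)\,\Pi(dp\mid\mathbf X).
$$

For a set $V$ of distributions or arrays, put

$$
U_\Pi(V)=\int_V\frac{p(\mathbf X)}{p^*(\mathbf X)}\,\Pi(dp).
$$

Then $\mathbb EU_\Pi(V)\le\Pi(V)$, and $V\mapsto U_\Pi(V)^{1/2}$ is subadditive. The symbols $\lesssim$ and $\asymp$ hide constant factors.

## 2 Boxes of transition probabilities

This section bounds $U_\Pi$ on sets defined by coordinatewise constraints on $v$. The bounds hold for every prior at a fixed lag and do not involve sequence length.

We first compare the Hellinger distance with a truncated sum of one-step distances. Comparisons of this kind belong to the theory of the Hellinger process [11, 12], and a version of the lower bound for logistic models appears in [13]. We include a proof of the form we need.

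**Lemma 1.** *Let $q$ be a distribution on $S$, and let $q_i$ be any version of its conditional law for $b_i$ given the earlier symbols. Put $F=\mathbb E\big[1\wedge\sum_{i\le|X|}H^2(w_i,q_i)\big]$. Then*

$$F/4\le H^2(p^*,q)\le12F.$$

*Proof.* Write $H=H(p^*,q)$, $a_i=H^2(w_i,q_i)$, $A_i=\sum_{j\le i}a_j$ and $\Lambda_i=\prod_{j\le i}\sqrt{q_j(b_j)/w_j(b_j)}$. After the sequence ends, set $a_i=0$ and keep $\Lambda_i$ constant.

Given the first $i-1$ symbols, $a_i$ is known and $\Lambda_i$ has mean $\Lambda_{i-1}(1-a_i)$. The processes $\Lambda_i$, $\Lambda_i^2$ and $\Lambda_ie^{A_i}$ are nonnegative supermartingales, and $\mathbb E\Lambda_\infty=1-H^2$. Hence $(\Lambda_i)$ is uniformly integrable, and every stopping time $\rho\le\infty$ satisfies

$$\mathbb E(\Lambda_\rho-1)^2\le2-2\mathbb E\Lambda_\rho\le2H^2. \tag{3}$$

Let $Y=1\wedge A_\infty$. Since $\mathbb E[\Lambda_\infty(1+Y)]\le1$, we have $\mathbb E[\Lambda_\infty Y]\le H^2$. Also

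$$Y\le\Lambda_\infty Y+\tfrac12(1-\Lambda_\infty)^2+\tfrac12Y.$$

Taking expectations gives $F\le4H^2$.

For $0<u\le1$ define the stopping time $\rho_u=\inf\{i\ge0:A_{i+1}\ge u\}$, and let $P_u=\mathbb P(\rho_u<\infty)$. Then $\int_0^1P_u\,du=F$ and $P_1\le F$. By (3) and Cauchy–Schwarz,

$$e_u:=\mathbb E[\Lambda_{\rho_u};\rho_u<\infty]\le P_u+H\sqrt{2P_u}.$$

We have $\rho_u=i-1$ for $u\in(A_{i-1},A_i]$, and $A_i<1$ for $i\le\rho_1$. Therefore

$$
H^2=\mathbb E\sum_{1\le i\le\rho_1}\Lambda_{i-1}a_i+\mathbb E[\Lambda_{\rho_1}-\Lambda_\infty]\le\int_0^1e_u\,du+e_1\le2F+2H\sqrt{2F}.
$$

It follows that $H\le(2+\sqrt2)\sqrt F$. ∎

A *box* is a set $\mathcal R=\{v:l_{k,b}\le\sqrt{v_{k,b}}\le r_{k,b}\text{ for all }k,b\}$ with specified endpoints $0\le l_{k,b}\le r_{k,b}\le1$. We measure its separation from $p^*$ by

$$
F(\mathcal R)=\mathbb E\Big[1\wedge\frac12\sum_{i\le|X|}\sum_b\Big(\big(l_{k_i,b}-\sqrt{w_i(b)}\big)_+^2+\big(\sqrt{w_i(b)}-r_{k_i,b}\big)_+^2\Big)\Big]. \tag{4}
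$$

The next lemma applies Walker's predictive argument [14] to boxes.

**Lemma 2.** *For every prior $\Pi$ at lag $L$ and every box $\mathcal R$,*

$$\mathbb E\,U_\Pi(\mathcal R)^{1/2}\le\Pi(\mathcal R)^{1/2}e^{-NF(\mathcal R)/4}.$$

*Proof.* Let $U_n$ be $U_\Pi(\mathcal R)$ computed from the first $n$ sequences, so that $U_0=\Pi(\mathcal R)$. If $U_{n-1}=0$ then $U_n=0$. Otherwise $U_n/U_{n-1}=q(X_n)/p^*(X_n)$, where $q$ is a mixture of $\{p_v:v\in\mathcal R\}$ determined by the earlier sequences.

After a prefix of positive $q$-probability with context $k$, the next-symbol law of $q$ is an average of vectors $v_k$ from the box. It therefore obeys the constraints $l_{k,b}^2\le\cdot\le r_{k,b}^2$. After other prefixes, choose a version that obeys them.

Lemma 1 now gives $H^2(p^*,q)\ge F(\mathcal R)/4$. The conditional mean of $U_n^{1/2}$ is $U_{n-1}^{1/2}(1-H^2(p^*,q))$, and iterating proves the claim. ∎

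For a set $G$ of contexts, let $F_G(v)$ be the value of (4) for the box that fixes $v_k$ for $k\in G$ and leaves all other contexts free. A uniform grid of boxes would introduce logarithms of $N$ and of the length. We instead round one endpoint at a time, on a grid determined by the previous roundings.

**Lemma 3.** *Let $\Pi$ be a prior at lag $L$, let $G\subseteq\mathcal B_L^o$, and put $D=2d|G|$. For every integer $J$,*

$$\mathbb E\,U_\Pi\big(\{v:NF_G(v)\ge J+D\}\big)^{1/2}\le9^De^{-J/8}.$$

*Proof.* The cases $J\le0$ and $D=0$ are immediate, so assume $J,D\ge1$.

Describe a box that constrains only $G$ by the vector $t\in[0,1]^D$ listing the numbers $l_{k,b}$ and $1-r_{k,b}$ for $k\in G$. Multiplied by $N$, formula (4) takes the form

$$\Phi(t)=N\,\mathbb E\Big[1\wedge\sum_{j=1}^D\phi_j(t_j,X)\Big].$$

Each $\phi_j$ is continuous and nondecreasing in $t_j$, and vanishes at $t_j=0$. By bounded convergence, $\Phi$ is continuous.

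Take $v$ with $NF_G(v)\ge J+D$, and let $t^v$ describe the box that fixes $v$ on $G$. Starting from $J_0=0$, set

$$J_j=J\wedge\big\lfloor\Phi(t_1,\dots,t_{j-1},t_j^v,0,\dots,0)\big\rfloor,$$

and let $t_j$ be the least number with $\Phi(t_1,\dots,t_j,0,\dots,0)=J_j$. Monotonicity gives $J_j\ge J_{j-1}$. By the intermediate value theorem, $t_j$ exists and $t_j\le t_j^v$. The box described by $t$ therefore contains $v$.

We claim that $J_D=J$. Otherwise each replacement of $t_j^v$ by $t_j$ lowers $\Phi$ by less than one when the later coordinates are zero. The function $x\mapsto1\wedge x$ is concave, so the decrease is no larger when the later coordinates equal those of $t^v$. Telescoping gives $J_D=\Phi(t)\ge\Phi(t^v)-D\ge J$, a contradiction.

The integers $0\le J_1\le\dots\le J_D\le J$ determine $t$. So at most $\binom{J+D}D$ boxes, each with $NF(\mathcal R)=J$, cover the set in question. The binomial theorem gives

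$$\binom{J+D}D\le e^{J/8}(1-e^{-1/8})^{-D}\le e^{J/8}9^D.$$

Sum Lemma 2 over these boxes. ∎

## 3 Concentration in the finite $L$ case

We now bound the integrated likelihood away from $p^*$ at a single lag, with constants that do not depend on the lag. The prior need not be Dirichlet. It only has to be independent across contexts and not too concentrated at any of them.

**Definition 1 (Spread priors).** Let $0<\eta\le1$. A prior $\Pi$ at lag $L$ is *$\eta$-spread* if the vectors $v_k$ are independent and each context $k$ has a symbol $b(k)$ with

$$\sup_y\Pi\big(|v_{k,b(k)}-y|\le\eta\big)\le1/16.$$

Expected counts are a poor way to select the well-visited contexts, because one rare, long sequence can visit many contexts many times. We instead assign each sequence to at most one context and give every context the same capacity. The construction is modelled on the filling scheme [15] and the divisible sandpile [16], but it needs no Markov property.

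**Lemma 4.** *For every $p^*$, $L$ and $\delta>0$, there are a set $G\subseteq\mathcal B_L^o$ and a randomized index $\tau\in\{1,\dots,|X|\}\cup\{\infty\}$ such that:*

1. *$\mathbb P(\tau<\infty,\ k_\tau=k)=\delta$ for every $k\in G$;*
2. *$X$ visits a context outside $G$ with probability at most $\delta(1+B|G|)$.*

*Proof.* Given $z\in[0,1]^{\mathcal B_L^o}$, mark each position $i$ of $X$ independently with probability $z_{k_i}$. Let $\tau$ be the first marked position, or $\infty$ if there is none. Put

$$\mu_z(k)=\mathbb P(\tau<\infty,\ k_\tau=k)=\mathbb E\sum_{i:k_i=k}z_k\prod_{j<i}(1-z_{k_j}).$$

This is continuous in $z$ by bounded convergence, and nonincreasing in $z_{k'}$ for $k'\ne k$.

Choose $z$ to maximize $\sum_kz_k$ on the compact set $\{z:\mu_z(k)\le\delta\text{ for all }k\}$, which contains $0$. Let $G=\{k:z_k<1\}$. If some $k\in G$ had $\mu_z(k)<\delta$, a small increase of $z_k$ would preserve every constraint. This proves (1).

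Every context outside $G$ is marked with certainty. So if $X$ leaves $G$ then $\tau<\infty$, and all contexts before $\tau$ lie in $G$. Thus $k_\tau$ is either the initial context or one of the $B$ successors of a member of $G$. Each of these at most $1+B|G|$ contexts has $\mu_z(k)\le\delta$, which proves (2). ∎

For the rest of this section, put $M=70/\eta^2$ and take $G$ and $\tau$ from Lemma 4 with $\delta=M/N$. Write $K=|G|$. The set $G$ does not depend on the data.

Marginal likelihoods penalize models that place little mass near the truth, a principle used for adaptation in [17]. Here the penalty is exponential in $K$.

**Lemma 5.** *If $\Pi$ is $\eta$-spread, then $\mathbb E\,U_\Pi(\mathcal M_L)^{1/2}\le2^{-K}$.*

*Proof.* For $k\in G$ let $y_k=\mathbb E[w_\tau(b(k))\mid\tau<\infty,\ k_\tau=k]$. Cover $[0,1]$ by the central interval $[y_k-\eta,y_k+\eta]\cap[0,1]$ and the outer intervals $[0,y_k-\eta]$ and $[y_k+\eta,1]$, omitting empty ones. Choosing one interval $I_k$ for each $k\in G$ defines a box $\mathcal R$, through the constraints $v_{k,b(k)}\in I_k$.

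In (4), keep only the term with $i=\tau$ and $b=b(k_\tau)$, which is at most one. By (2) and Jensen's inequality,

$$F(\mathcal R)\ge\frac\delta8\sum_{k\in G}\operatorname{dist}(y_k,I_k)^2.$$

Each outer interval therefore contributes a factor of at most $e^{-M\eta^2/32}\le1/8$ in Lemma 2. Each central interval has prior probability at most $1/16$. Summing over boxes and using independence gives the bound $(1/4+2/8)^K$. ∎

**Proposition 6.** *Let $\Pi$ be an $\eta$-spread prior at any lag, or a point mass at any distribution on $S$. For all $p^*$, $N$ and $x\ge0$,*

$$\mathbb E\,U_\Pi\big(\{p:NH^2(p^*,p)\ge x\}\big)^{1/2}\le2\exp\Big(-\frac{\eta^2x}{5000B}\Big).$$

*Proof.* Call the left side $I$. For a point mass at $p$, either $I=0$ or $I=(1-H^2(p^*,p))^N\le e^{-x}$.

For a spread prior, Lemmas 1 and 4 give

$$NH^2(p^*,p_v)/12\le NF_G(v)+M(1+BK).$$

Apply Lemma 3 with $J=\lfloor x/12-M(1+BK)\rfloor-D$. Since $D\le3BK$ and $M\ge70$,

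$$
\log I\le-\frac x{96}+\frac{M(1+BK)+D+1}8+D\log9\le-\frac x{96}+\frac{MB(K+1)}4.
$$

If $K+1\le x/(48MB)$, this gives $I\le e^{-x/192}$. Otherwise Lemma 5 gives $I\le2^{-K}\le2\cdot2^{-x/(48MB)}$. Both bounds suffice, because $48\cdot70/\log2<5000$. ∎

## 4 Concentration in the infinite $L$ case

Since Proposition 6 is uniform in the lag, combining lags requires only a summability condition. We allow a general index so that the same argument covers other hyperparameters.

**Condition 7.** *The prior is a countable mixture $\Pi=\sum_\lambda\pi(\lambda)\Pi_\lambda$. Each $\Pi_\lambda$ is a point mass or an $\eta$-spread prior at some lag, with a common $\eta$. For some $\beta\in[1/2,1)$, we have $Z:=\sum_\lambda\pi(\lambda)^\beta<\infty$.*

### 4.1 Risk and redundancy

**Theorem 8.** *Assume Condition 7 and put $\gamma=(1-\beta)\eta^2/(5000B)$. For every distribution $p^*$ on $S$ and every $N$, the random variable*

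$$W=\int e^{\gamma NH^2(p^*,p)}\,\frac{p(\mathbf X)}{p^*(\mathbf X)}\,\Pi(dp)$$

*satisfies $\mathbb EW^\beta\le9Z$. Consequently*

$$\mathrm{Risk}_N(\Pi)\le\frac{5000B}{(1-\beta)\eta^2}\cdot\frac{R_N(\Pi)+2\log(9Z)}N. \tag{5}$$

*Proof.* For integers $j\ge0$ let $U_{\lambda,j}=U_{\Pi_\lambda}(\{p:\gamma NH^2(p^*,p)\ge j\})$. Hölder's inequality and Proposition 6 give

$$\mathbb EU_{\lambda,j}^\beta\le\big(\mathbb EU_{\lambda,j}^{1/2}\big)^{2(1-\beta)}\big(\mathbb EU_{\lambda,j}\big)^{2\beta-1}\le2e^{-2j}.$$

We have $W\le\sum_{\lambda,j}\pi(\lambda)e^{j+1}U_{\lambda,j}$. Subadditivity of $x\mapsto x^\beta$ yields $\mathbb EW^\beta\le2eZ/(1-e^{-1})\le9Z$.

For (5), we may assume $R_N(\Pi)<\infty$. Jensen's inequality under the posterior gives

$$\gamma N\int H^2(p^*,p)\,\Pi(dp\mid\mathbf X)\le\log W+\log\frac{p^*(\mathbf X)}{m(\mathbf X)}.$$

Take expectations, and use $\mathbb E\log W\le\beta^{-1}\log\mathbb EW^\beta\le2\log(9Z)$. ∎

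By Markov's inequality, a bound $\mathrm{Risk}_N\lesssim\epsilon_N^2$ implies that the posterior mass of the Hellinger ball of radius $M_N\epsilon_N$ about $p^*$ tends to one in probability, for any $M_N\to\infty$.

### 4.2 Dirichlet priors

Fix $0<a\le A<\infty$. If all Dirichlet weights lie in $[a,A]$, each $v_{k,b}$ has a beta law with parameters in $[a,BA]$. With $a'=a\wedge1$, its density at $u$ is at most $C(u^{a'-1}+(1-u)^{a'-1})$. Hence

$$\sup_y\Pi(|v_{k,b}-y|\le\eta)\le C\eta^{a'}. \tag{6}$$

These priors are therefore $\eta$-spread for some $\eta=\eta(a,A,B)$. The same holds, with a smaller $\eta$, after conditioning on $v_{k,\mathsf{stop}}\ge\nu$ for $\nu$ bounded away from one, since that event has probability bounded below. It remains to bound the redundancy, which is a standard coding calculation.

**Lemma 9.** *At lag $L$, let $\Pi$ be a product of Dirichlet laws with weights in $[a,A]$, each conditioned on $v_{k,\mathsf{stop}}\ge\nu$, where $0\le\nu\le1/(4d)$. For some $C=C(a,A,B)$,*

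$$R_N(\Pi)\le N\,\mathrm{KL}(p^*\|\mathcal M_L)+C\sum_k\log(1+N\,\mathbb E\#k)+4d\nu N\,\mathbb E|X|.$$

*The last term is omitted when $\nu=0$.*

*Proof.* Fix $p_u\in\mathcal M_L$ and a context $k$ with observed transition counts $n_b$, whose total is $n\ge1$. Let $r=(n+1)^{-1}\vee2d\nu$, so that $r\le1/2$. Consider the vectors $(1-r)u_k+rz$, where $z$ is a probability vector with all entries at least $1/(2d)$.

These vectors fill a fraction $(r/2)^B$ of the simplex, and their entries are at least $r/(2d)\ge\nu$. The prior density on them is at least $c\,(r/2d)^{dA}$. Also $(1-r)^n\ge e^{-2rn}\ge e^{-2-4d\nu n}$. Thus

$$\int\prod_bv_{k,b}^{n_b}\,d\Pi\ge(1+n)^{-C}e^{-4d\nu n}\prod_bu_{k,b}^{n_b}. \tag{7}$$

This also holds for $n=0$. Multiply over $k$, take expected logarithms, apply Jensen's inequality to $\log(1+n)$, and optimize over $u$. ∎

**Condition 10.** *The lag has prior $\pi$ with $\sum_L\pi(L)^\beta<\infty$ for some $\beta\in[1/2,1)$. Given $L$, the vectors $v_k$ are independent and Dirichlet, with all weights in $[a,A]$.*

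This allows geometric lag priors, and $\pi(L)\propto L^{-1-\epsilon}$ for every $\epsilon>0$.

**Corollary 11.** *Under Condition 10, inequality (1) holds for all $p^*$ and $N$. The constant depends only on $a$, $A$, $B$, $\beta$ and $\sum_L\pi(L)^\beta$.*

*Proof.* Combine Theorem 8 and Lemma 9 with $R_N(\Pi)\le R_N(\Pi_L)+\log(1/\pi(L))$. The initial context contributes $\log(1+N)$ to the sum in (1), which absorbs $\log(9Z)$. ∎

### 4.3 The truncated prior

The prior of [1, Condition 29] is a mixture, over $j\ge1$, of conditioned Dirichlet products with weights in $[a,A]$. The lags $L_j$, the decreasing thresholds $\nu_j<1$ and the mixture weights satisfy

$$\log\nu_j^{-1}\asymp j^{c_1},\qquad B^{L_j}\asymp j^{c_2},\qquad\log(1/\pi(j))\asymp j^\omega.$$

The condition also requires some $p_j\in\mathcal M_{L_j}$ with $\mathbb E\log^2(p^*(X)/p_j(X))\lesssim j^{-c_3}$. With $\bar c=c_1+c_2$, the positive exponents must obey

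$$\bar c<1,\qquad\bar c<\omega\le\frac{\bar c\,c_3}{2(1-\bar c)}. \tag{8}$$

For subexponential $p^*$, Theorem 35 of [1] then gives the squared Hellinger rate $N^{-(1-\bar c)}$.

**Corollary 12.** *Assume these conditions, with subexponentiality weakened to $\mathbb E|X|<\infty$.*

1. *The prior of [1] satisfies $\mathrm{Risk}_N\lesssim N^{-c_3/(c_3+2\omega)}$.*
2. *Every prior satisfying Condition 10 with $\log(1/\pi(L))\lesssim L$ satisfies $\mathrm{Risk}_N\lesssim(\log N/N)^{c_3/(c_3+2c_2)}$.*

*The exponents obey*

$$\frac{c_3}{c_3+2c_2}>\frac{c_3}{c_3+2\omega}\ge1-\bar c,$$

*with equality on the right only at the upper endpoint for $\omega$ in (8).*

*Proof.* By Cauchy–Schwarz, $\mathrm{KL}(p^*\|\mathcal M_{L_j})\lesssim j^{-c_3/2}$. The prior of [1] satisfies Condition 7. For large $j$, Theorem 8 and Lemma 9 therefore give

$$\mathrm{Risk}_N\lesssim j^{-c_3/2}+\nu_j+(j^{c_2}\log N+j^\omega)/N.$$

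Take $j=\lceil N^{2/(c_3+2\omega)}\rceil$ and use $\omega>c_2$.

For the second claim, (1) gives $\mathrm{Risk}_N\lesssim j^{-c_3/2}+j^{c_2}\log N/N$. Take $j=\lceil(N/\log N)^{2/(c_3+2c_2)}\rceil$. The comparison of exponents follows from (8). ∎

*Remark 1.* Inequality (1) also applies when only the length tail is known. Copy the transitions of $p^*$ at the first $L$ positions and use uniform transitions afterwards, as in [1, Lemma 3]. This shows that $\mathrm{KL}(p^*\|\mathcal M_L)\le\mathbb E(|X|-L)_+\log d$.

If $\mathbb Ee^{t|X|}<\infty$, the $B^l$ contexts containing $l$ letters have total expected count $O(e^{-tl})$. At $L=\lceil\log N/(t+\log B)\rceil$, concavity bounds the sum in (1) by $C\sum_{l\le L}B^l(1+L-l)\lesssim B^L$. For the priors in Corollary 12(2), the risk is thus $O(N^{-t/(t+\log B)})$. This exponent still vanishes as $t\to0$. The next section gives exponents that do not involve the length.

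## 5 Adaptation to memory and kmer diversity

Long sequences can be learned when distant symbols have little influence, and more quickly when few kmers are common. In this section we quantify both effects and examine how sharp (1) is. Fix $s>0$, $1<g\le B$ and $Q\ge2$. Constants may depend on $s$, $g$, $Q$, $B$ and the prior.

**Definition 2.** For $\ell\ge2$, the class $\mathcal C_\ell$ consists of those $p^*$ with $\mathbb E|X|\le\ell$ for which, at every lag $L$, some set $\mathcal K_L$ of at most $Qg^L$ contexts satisfies

$$\mathrm{KL}(p^*\|\mathcal M_L)+\sum_{k\notin\mathcal K_L}\mathbb E\#k\le Q\ell e^{-sL}.$$

For $g=B$ we may take $\mathcal K_L=\mathcal B_L^o$, so that only the memory is constrained. For example, suppose the stop probability is always $1/\ell$. Suppose also that prefixes sharing their last $L$ letters have next-symbol laws within $Qe^{-sL}$ in KL divergence. Then $p^*\in\mathcal C_\ell$ with $g=B$, by the chain rule.

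Our lower bounds use the following family, for integer $g$. Choose $\mathcal A\subseteq\mathcal B$ with $g$ letters, two of which we call $0$ and $1$. Given $L$, put $T=\lceil\ell\rceil\vee2L$ and $q=(\ell-1)/T$.

Under $p_0$, a sequence stops at the first step with probability $1-q$, and at each later step with probability $1/T$. Its letters are uniform on $\mathcal A$. Thus $p_0\in\mathcal M_1$, and its mean length is $\ell$.

For $\sigma\in\{-1,1\}^{\mathcal A^L}$, define $p_\sigma\in\mathcal M_L$ as follows. After each $k\in\mathcal A^L$, multiply the probability of $0$ by $1+\sigma_k\varepsilon$ and that of $1$ by $1-\sigma_k\varepsilon$. Call the resulting array $v^\sigma$. Changing $\sigma_k$ changes $v^\sigma_{k,0}$ by at least $\varepsilon/g$.

**Lemma 13.** *Suppose that*

$$\varepsilon^2\le e^{-sL},\qquad\varepsilon L\le1/2,\qquad\varepsilon^2T\le1. \tag{9}$$

*Then $p_\sigma\in\mathcal C_\ell$ and $\mathrm{KL}(p_\sigma\|p_0)\le\ell\varepsilon^2$. Moreover, let $p_u\in\mathcal M_L$ satisfy $|u_{k,0}-v^\sigma_{k,0}|\ge\varepsilon/(2g)$ for at least a fraction $\varphi$ of $k\in\mathcal A^L$. Then*

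$$H^2(p_\sigma,p_u)\ge\frac{\varphi\ell\varepsilon^2}{3000g^2}.$$

*Proof.* Each step contributes at most $2\varepsilon^2/g\le\varepsilon^2$ to $\mathrm{KL}(p_\sigma\|p_0)$. To see that $p_\sigma\in\mathcal C_\ell$, use the contexts over $\mathcal A$, and approximate $p_\sigma$ by $p_0$ below lag $L$ and by itself from lag $L$ on.

Under $p_\sigma$, a sequence is an infinite stream of letters cut at an independent time. At least $T$ letters are kept with probability $q(1-1/T)^{T-1}\ge q/e$. At any location in the stream, each word of $\mathcal A^L$ has probability at least $g^{-L}(1-\varepsilon)^L\ge g^{-L}/2$.

Consider the contexts reached after $L,\dots,T$ letters. There are between $T/2$ and $T$ such positions. By (2), each visit to a discrepant context contributes at least $\zeta=\varepsilon^2/(32g^2)$ to the sum in Lemma 1. Since $\zeta T\le1$, the truncation does not affect these contributions. Hence

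$$4H^2(p_\sigma,p_u)\ge\frac qe\cdot\frac T2\cdot\frac\varphi2\cdot\zeta.$$

Finally, $qT\ge\ell/2$ and $1024e<3000$. ∎

**Theorem 14.** *Let $\Pi$ satisfy Condition 10, with $\log(1/\pi(L))\lesssim L$ for all $L\ge1$. Put $\varrho=s/(s+\log g)$.*

1. *For all $N\ge1$ and $\ell\ge2$,*
$$\sup_{p^*\in\mathcal C_\ell}\mathrm{Risk}_N(\Pi)\lesssim1\wedge\ell\Big(\frac{\log(N\ell)}{N\ell}\Big)^{\varrho}.$$
2. *If $g$ is an integer, then for all $N\ge1$ and $\ell\ge2$, every possibly randomized estimator $\hat p$ satisfies*
$$\sup_{p^*\in\mathcal C_\ell}\mathbb EH^2(p^*,\hat p)\gtrsim1\wedge\ell\,(N\ell)^{-\varrho}.$$
3. *If $g$ is an integer and $\ell$ is fixed, then as $N\to\infty$,*
$$\sup_{p^*\in\mathcal C_\ell}\mathrm{Risk}_N(\Pi)\asymp(\log N/N)^\varrho.$$

*The constants in parts 1 and 2 do not depend on $N$ or $\ell$.*

*Proof.* Write $n=N\ell$.

*Part 1.* Use $\log(1+x)\le x$ for the contexts outside $\mathcal K_L$. Then (1) gives

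$$\mathrm{Risk}_N\lesssim\ell e^{-sL}+g^L\log(1+n)/N.$$

Choose the least $L$ with $(ge^s)^L\ge n/\log n$, and recall that $H^2\le1$.

*Part 2.* Put $D=N\wedge n^{1-\varrho}$. Let $L$ be least with $g^L\ge64D$, and let $\varepsilon^2=c_0D/n$. Since $g^L\le64g\,n^{1-\varrho}$, we have $\varepsilon^2\le c_0n^{-\varrho}\lesssim c_0e^{-sL}$. Also $\varepsilon^2\ell\le c_0$. Hence (9) holds for a sufficiently small constant $c_0\le1$.

The Varshamov–Gilbert bound [18, Lemma 2.9] supplies at least $2^{g^L/8}$ sign vectors, any two of which differ in at least one eighth of their coordinates. By Lemma 13, the corresponding distributions have pairwise squared Hellinger distances $\gtrsim\ell\varepsilon^2=c_0D/N$.

Their $N$-fold products lie within KL divergence $n\varepsilon^2\le g^L/64$ of the $N$-fold product of $p_0$. By Fano's inequality, any rule for identifying the sign vector has average error probability at least

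$$1-\frac{g^L/64+\log2}{(g^L/8)\log2}\ge\frac12.$$

Apply this to the rule that selects the distribution nearest to $\hat p$. The worst-case risk is $\gtrsim D/N=1\wedge\ell n^{-\varrho}$.

*Part 3.* Only the lower bound remains. Following Castillo's method [19], we exhibit a ball whose prior mass is too small for the posterior to reach it.

Let $L$ be least with $(ge^s)^L\ge N/\log N$. Put $\varepsilon^2=c_0e^{-sL}$, where $c_0=c_*/(8\ell)$ and $c_*=a'\varrho/16$. For large $N$, (9) holds and $T=2L$. Take $p^*=p_\sigma$, where $\sigma_k=1$ exactly when $k$ begins with $0$. Define

$$r=\frac{\ell\varepsilon^2}{3000g^3}\asymp\Big(\frac{\log N}N\Big)^\varrho,\qquad V=\{p:H^2(p^*,p)<r\}.$$

A model of lag less than $L$ has the same transitions from $(0,k')$ and $(1,k')$ for every $k'\in\mathcal A^{L-1}$. Lemma 13 with $\varphi=1/g$ shows that it lies outside $V$.

At any lag of at least $L$, the prefixes $y\in\mathcal A^L$ have distinct contexts $k(y)$. Each has $p^*$-probability at least $g^{-L}/(2eL)$. Keep only position $L+1$ in Lemma 1. For $p_v\in V$, this shows that the average over $y$ of $H^2(v^\sigma_y,v_{k(y)})$ is at most $8eLr$.

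By (2), for large $N$, at least half of these prefixes therefore satisfy

$$|v_{k(y),0}-v^\sigma_{y,0}|^2\le128eLr\le N^{-\varrho/2}.$$

Independence, (6) and a union bound over subsets of prefixes give

$$\Pi(V)\le2^{g^L}\big(CN^{-a'\varrho/4}\big)^{g^L/2}\le e^{-\Delta},\qquad\Delta:=c_*g^L\log N.$$

On the other hand, $N\ell\varepsilon^2\le\Delta/8$. Lemma 9 at lag one gives $R_N(\Pi)+1\le\Delta/8+O(\log N)\le\Delta/4$. The negative part of $\log(p^*(\mathbf X)/m(\mathbf X))$ has mean at most one. So the event $\mathcal E=\{p^*(\mathbf X)/m(\mathbf X)\le e^{\Delta/2}\}$ has probability at least $1/2$, and

$$\mathbb E[\Pi(V\mid\mathbf X);\mathcal E]\le e^{\Delta/2}\,\mathbb EU_\Pi(V)\le e^{-\Delta/2}.$$

Thus $\mathrm{Risk}_N(\Pi)\ge(1/2-o(1))r$. ∎

## 6 Use in practice

In applications, $L$, $h$ and the autoregressive parameters are chosen by maximizing the marginal likelihood. Theorem 35 of [1] does not cover this step. The moment bound in Theorem 8 does, provided the weights stay bounded. We absorb $h$ into the parameter $\theta$.

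**Corollary 15.** *For $L\le\bar L$ and $\theta\in[0,1]^r$, with $r\ge1$, let $\Pi_{L,\theta}$ be a product of Dirichlet laws at lag $L$. Suppose each weight lies in $[a,A]$ and is $\Gamma$-Lipschitz in $\theta$ for the maximum norm, where $\Gamma\ge1$. Let $(\hat L,\hat\theta)$ be a measurable maximizer of the marginal likelihood. If $\mathbb E|X|\le\ell$, then for some $C=C(a,A,B)$,*

$$\mathbb E\int H^2(p^*,p)\,\Pi_{\hat L,\hat\theta}(dp\mid\mathbf X)\le\frac CN\Big(\inf_{L,\theta}R_N(\Pi_{L,\theta})+r\bar L+r\log(\Gamma N\ell)\Big).$$

*Proof.* Put $\zeta=1/(N\ell B^{\bar L})$. Take a grid of at most $(2\Gamma/\zeta)^r$ points that approximates every $\theta$ to within $\zeta/\Gamma$. Let $\Omega$ be the set of pairs of a lag and a grid point. Round $(\hat L,\hat\theta)$ to $\tilde\lambda\in\Omega$, which changes each weight by at most $\zeta$.

Apply Theorem 8 to the uniform mixture over $\Omega$, with $\beta=1/2$ and $Z=|\Omega|^{1/2}$. Keeping only the term $\tilde\lambda$ in $W$ and using Jensen's inequality gives

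$$\gamma N\int H^2(p^*,p)\,\Pi_{\tilde\lambda}(dp\mid\mathbf X)\le\log W+\log|\Omega|+\log\frac{p^*(\mathbf X)}{m_{\tilde\lambda}(\mathbf X)}.$$

The marginal likelihood is a product of $\sum_n|X_n|$ factors of the form $(\alpha_{k,b}+j)/(\sum_{b'}\alpha_{k,b'}+j')$, with $j,j'\ge0$. Rounding changes the logarithm of each by at most $2\zeta/a$. By maximality, the last term above therefore has mean at most $\inf_{L,\theta}R_N(\Pi_{L,\theta})+2/a$. Since $\log|\Omega|\lesssim r\bar L+r\log(\Gamma N\ell)$, this proves the bound for the rounded posterior.

Both posteriors are products of Dirichlet laws with parameters at least $a$. On that region the Hessian of the Dirichlet log normalizer is at most $\psi'(a)$ times the identity, where $\psi'$ is the trigamma function. The KL divergence between the posteriors is thus at most $dB^{\bar L}\psi'(a)\zeta^2$. By Pinsker's inequality their total variation distance is $O(1/N)$. As $H^2\le1$, the result follows. ∎

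An embedded model that lowers the redundancy therefore lowers the risk bound, at a cost proportional to its number of parameters. The upper bound on the weights excludes $h\to0$. Our last result shows that (5) has no uniform extension to that regime, and that its factor $\eta^{-2}$ has the right order.

**Proposition 16.** *There are constants $c,c'>0$, depending only on $B$, with the following property. For every large $N$ there are a distribution $p^*$ and a single-lag BEAR prior $\Pi$ with $h=1/N$ such that $\Pi$ is $(c/\sqrt N)$-spread, $R_N(\Pi)\le2B+1$, and $\mathrm{Risk}_N(\Pi)\ge c'$.*

*Proof.* Let $f_{\mathsf{stop}}=1/N$ and $f_b=(1-1/N)/B$ for each letter $b$. Let $p^*$ use $f$ at every step, and take $\alpha_k=Nf$ at a lag $L>2N$ to be chosen. For a letter $b$, Stirling's formula bounds the beta density of $v_{k,b}$ by $C\sqrt N$. So $\Pi$ is $\eta$-spread with $\eta=c/\sqrt N$, for some $c\le1$.

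The redundancy is a sum over contexts. Consider a context formed by a prefix $y$ of $l<L$ letters, and suppose $n_y$ of the sequences begin with $y$. Their next symbols are independent with law $f$. After $j\le N$ of them, the predictive vector $\hat v_j$ satisfies $\hat v_j\ge f/2$. Hence

$$\mathbb E\,\mathrm{KL}(f\|\hat v_j)\le2\,\mathbb E\sum_b\frac{(\hat v_{j,b}-f_b)^2}{f_b}=\frac{2Bj}{(N+j)^2}.$$

This context contributes at most $B\,\mathbb E[n_y(n_y-1)]/N^2\le B^{1-2l}$. All such contexts together contribute at most $2B$. By (7), the remaining contexts contribute at most $C_N\,\mathbb E(|X|-L)_+$, where $C_N$ does not depend on $L$. Choose $L$ so large that this is at most one.

A fresh sequence has at least $2N$ letters with probability at least $1/16$. It shares its first $N$ letters with an observed sequence with probability at most $NB^{-N}$. So, with probability at least $1/32$ for large $N$, its contexts after $N,\dots,2N-1$ letters are distinct and absent from the data.

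At those contexts the posterior equals the prior. By (2), each has $H^2(f,v_k)\ge\eta^2/8$ with posterior probability at least $15/16$. Since $N\eta^2/8\le1$, Lemma 1 gives

$$\mathrm{Risk}_N(\Pi)\ge\frac14\cdot\frac1{32}\cdot\frac{15}{16}\cdot\frac{c^2}8.\qquad∎$$
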